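\documentclass[journal,onecolumn,12pt,draftclsnofoot]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}
\newcommand{\F}{\mathbb F}
\newcommand{\Acal}{\mathcal A}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Key Relay and Secure Network Coding on $K_4$:\\
A Short Proof of the One-Shot Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Key relay and secure network coding are two ways of giving a common secret to the terminals of a network. Ando, Chen, Kato, Tsurumaru, Zhang, and Zvada separated them on the complete graph with four terminals, where the eavesdropper may tap any one perfect matching. They showed that linear key relay shares a ternary symbol, but that no linear causal network code does so with one ternary transmission per edge. We give a short proof of this theorem. A standard cut lemma, applied before the code has finished, fixes the last two transmissions up to symmetry. An entropy calculation then shows that the last receiver learns nothing. The argument does not use linearity. It excludes nonlinear codes as well, over any finite alphabet with at least two symbols, and the separation follows over every finite field of odd characteristic. Throughout, the schedule is fixed in advance, the secret is uniform over the edge alphabet, and decoding and secrecy are perfect.
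\end{abstract}

\begin{IEEEkeywords}
Cut-set bounds, key relay, secret-key agreement, secure network coding.
\end{IEEEkeywords}

\section{Introduction}
In a quantum key distribution network, each link gives a shared random key to its two ends. A \emph{key relay protocol} (KRP) turns these link keys into a common key for a set of terminals by means of public announcements. In \emph{secure network coding} (SNC)~\cite{CaiYeung}, the links are instead channels that carry coded forms of a source message, and there are no announcements. Encrypting each transmission with its link key converts an SNC into a KRP~\cite{Kato}. It is natural to ask whether key relay can do more.

Kato, Fujiwara, and Tsurumaru~\cite{Kato} showed that it can when several pairs of terminals request independent keys. Ando \emph{et al.}~\cite{Ando} then treated a single common key. They proved that the two models are equivalent for two terminals and a one-symbol key. Their central result~\cite[Thm.~6]{Ando} is a separation for four terminals. On $K_4$, with the perfect matchings as wiretap sets, a linear KRP shares one symbol of $\F_3$ and no linear causal SNC does. The code is free to choose its source, edge directions, and transmission order, and to use private randomness in both encoding and decoding.

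The proof in~\cite{Ando}, the only earlier one known to us, classifies the coefficient vectors of a hypothetical code. It first shows that the message is a combination of the edge values at each vertex, and that local relations generate all linear relations among the edge values. It deduces that the six coefficient vectors span a plane and lie on three distinct lines. It then rules out each kind of first sender, with a separate analysis of private randomness.

We start from the other end of the schedule. When two transmissions remain, two vertices must already know the secret. This leaves only one way to finish, and that way fails. No classification is needed, and private randomness requires no separate treatment.

\subsection{Connections to Secret-Key Agreement and Secure Computation}
Both of our tools are standard, and we include their short proofs. The first says that independent parties remain independent given the messages they have exchanged. This is the rectangle property of communication protocols~\cite{KN}, and it underlies the converse bounds of Maurer~\cite{Maurer} and of Ahlswede and Csisz\'ar~\cite{AC}. Ando \emph{et al.} use it for their two-terminal theorem~\cite[Sec.~V-A]{Ando}, though not for $K_4$. The second tool is the equality case of the bound that a share is at least as large as the secret~\cite{KGH}. Our contribution lies in the choice of cuts and of the times at which they are examined.

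The network and the KRP below are taken from~\cite{Ando}, as is the insight that causality is the obstruction. In a similar spirit, Data, Prabhakaran, and Prabhakaran~\cite{DPP} combine cut arguments with an information inequality to distinguish three-party transcripts produced by a protocol from those produced by a dealer. Our converse also covers secrets that mix the randomness of several vertices, as in the key dissemination problem of Langberg and Effros~\cite{LE}.

\subsection{Contributions and Organization}
Theorem~\ref{thm:main} contains the four-terminal theorem of~\cite{Ando} in full, and its proof uses no result of that paper. For the same graph, wiretap family, and one-shot resources, it adds two things at no extra cost.
\begin{enumerate}
\item The impossibility holds for nonlinear codes, over any finite alphabet with at least two symbols, with or without a designated source.
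\item The separation holds over every finite field of odd characteristic.
\end{enumerate}
Section~\ref{sec:models} describes the two models, and Section~\ref{sec:k4} states and proves the theorem. We do not revisit the other results of~\cite{Ando}.

\section{Key Relay and Causal Network Codes}
\label{sec:models}
\subsection{Graph and Wiretap Sets}
The graph is $K_4$ on $V=\{1,2,3,4\}$, and all four vertices are terminals. The family $\Acal$ of \emph{wiretap sets} consists of the perfect matchings
\[
 A_1=\{12,34\},\qquad A_2=\{13,24\},\qquad A_3=\{14,23\}
\]
and their subsets. It contains every single edge and is invariant under relabeling the vertices. The alphabet $F$ is a finite set of size $q\ge2$, and is a field whenever linearity is mentioned. A set used as a subscript denotes a tuple, as in $Y_A=(Y_e)_{e\in A}$. Functional dependence between random variables is meant with probability one.

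\subsection{Operation and Admissibility}
The following noninteractive case of the linear KRP model of~\cite{Ando} is all that we need.

\begin{definition}[Linear KRP]
The edges hold independent uniform symbols $R_e\in F$, each known to the two ends of its edge. Every vertex $v$ announces a linear function $P_v$ of its own edge symbols. The protocol is \emph{admissible} if all vertices obtain the same uniform $S\in F$, each as a linear function of its edge symbols and $P=(P_v)_{v\in V}$, and $I(S;P,R_A)=0$ for all $A\in\Acal$.
\end{definition}

\begin{definition}[Causal code]
\label{def:code}
The vertices hold independent finite random variables $Z_1,\ldots,Z_4$. A direction for each edge and an order $e_1,\ldots,e_6$ of the edges are fixed in advance. At time $t$, the sender of $e_t$ transmits a symbol $Y_{e_t}\in F$, which is an arbitrary function of its own $Z_v$ and the symbols it has received so far. The code is \emph{admissible} if there is a uniform $M\in F$ such that every vertex $v$ can compute $M$ from $Z_v$ and all the symbols it receives, and $I(M;Y_A)=0$ for all $A\in\Acal$.
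\end{definition}

The most general SNC model in~\cite{Ando} is called D2. There a source $s$ holds the message $M$, each vertex has independent private randomness $K_v$ available for encoding and decoding, and each edge is used at most once in a fixed direction and order. An admissible one-symbol D2 code is an admissible causal code: put $Z_s=(M,K_s)$ and $Z_v=K_v$ for $v\ne s$, and send a constant on each unused edge at the end.

\section{Four Terminals: Separation From Causal SNC}
\label{sec:k4}

\begin{theorem}
\label{thm:main}
Consider $K_4$ with four terminals and the wiretap family $\Acal$.
\begin{enumerate}[label=(\roman*)]
\item If $F$ is a finite field of odd characteristic, an admissible linear KRP shares one symbol of $F$.
\item If $F$ is any finite alphabet with at least two symbols, no admissible causal code exists. In particular, no admissible D2 SNC, linear or nonlinear, distributes one symbol of $F$ from any source.
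\end{enumerate}
\end{theorem}
Taking $F=\F_3$ and restricting (ii) to linear D2 codes gives \cite[Thm.~6]{Ando}.

\subsection{The Key Relay Protocol}
Let $P_v$ be the sum of the three edge symbols at $v$, and let $S=R_{12}-R_{13}$. This is the protocol of~\cite{Ando} with the signs of $R_{14}$ and $R_{23}$ reversed. For $\{i,j,k,l\}=V$,
\[
 P_i+P_j-P_k-P_l=2(R_{ij}-R_{kl}).
\]
Since $2\ne0$ in $F$, each vertex recovers the three edge symbols it lacks by linear operations, and hence obtains $S$.

For secrecy, take $d_1+d_2+d_3=0$ and add $d_i$ to both symbols of $A_i$ for $i=1,2,3$. This preserves the distribution of the edge symbols, leaves $P$ unchanged, and adds $d_1-d_2$ to $S$. For any $\delta\in F$, the three choices
\[
 (d_1,d_2,d_3)=(0,-\delta,\delta),\qquad(\delta,0,-\delta),\qquad(\delta/2,-\delta/2,0)
\]
add $\delta$ to $S$ while fixing $R_{A_1}$, $R_{A_2}$, and $R_{A_3}$, respectively. Thus $S$ is uniform given $(P,R_{A_i})$ for each $i$, which proves (i).

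\subsection{Views and Cuts}
For (ii), suppose that an admissible causal code exists. Given $B\subseteq V$, write $\bar B=V\setminus B$, and let $C_t(B)$ be the tuple of symbols sent between $B$ and $\bar B$ at times up to and including $t$. The \emph{view} of $B$ at time $t$ is
\[
 W_t(B)=\bigl(Z_B,\,C_t(B)\bigr).
\]
By induction on time, it determines every symbol sent or received in $B$ so far, and hence the view of every subset of $B$. A view gains information only when a symbol enters $B$ from outside.

We say that $B$ \emph{knows} $M$ at time $t$ if $M$ is a function of $W_t(B)$, and that $B$ is \emph{blind} at time $t$ if $W_t(B)$ is independent of $M$. No set does both, since $q\ge2$. Knowing passes to supersets, and blindness passes to subsets. Every vertex knows $M$ once it has received its last symbol.

\begin{lemma}[Cuts]
\label{lem:cut}
The views $W_t(B)$ and $W_t(\bar B)$ are independent given $C_t(B)$. Moreover, if $B$ knows $M$ at time $t$, then the following hold at that time.
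\begin{enumerate}[label=(\alph*)]
\item If the edges used so far between $B$ and $\bar B$ form a wiretap set, then $\bar B$ is blind.
\item If $\bar B$ also knows $M$, then $M$ is a function of $C_t(B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a value $c$ of $C_t(B)$. Run the encoders in $B$ up to time $t$, reading the incoming symbols from $c$, and consider the event that the outgoing symbols agree with $c$. It depends only on $Z_B$. The corresponding event for $\bar B$ depends only on $Z_{\bar B}$. By induction on time, $C_t(B)=c$ exactly when both events occur. So $Z_B$ and $Z_{\bar B}$ remain independent given $C_t(B)=c$, which is the first claim.

If $B$ knows $M$, data processing gives $I(M;W_t(\bar B))\le I(M;C_t(B))$. In (a) the right side is zero, and in (b) the left side is $H(M)$.
\end{proof}

\begin{lemma}[Shares of minimum size]
\label{lem:share}
Let $X$ take values in $F$, and let $X'$ be a finite random variable independent of $M$. If $M$ is a function of $(X,X')$, then $X$ is independent of $X'$ and is a function of $(M,X')$.
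\end{lemma}
\begin{proof}
Both claims follow because equality must hold throughout
\[
 \log q\ge H(X)\ge H(X\mid X')=H(M,X\mid X')=\log q+H(X\mid M,X').\qedhere
\]
\end{proof}

\subsection{The Last Two Transmissions Are Forced}
\label{subsec:schedule}
We show that, up to symmetry, the code ends as in Fig.~\ref{fig:end}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=Stealth,thick,every node/.style={font=\small},
 dot/.style={circle,draw,minimum size=8mm}]
\node[dot] (1) at (0,2.6) {$1$};
\node[dot] (2) at (4.4,2.6) {$2$};
\node[dot,fill=black!15] (3) at (0,0) {$3$};
\node[dot,fill=black!15] (4) at (4.4,0) {$4$};
\draw (1)--(3);
\draw (2)--(3);
\draw (2)--(4);
\draw (3)--(4);
\draw[->,dashed] (4)--node[above,sloped,pos=.75] {time 5} (1);
\draw[->,dashed] (1)--node[above] {time 6} (2);
\end{tikzpicture}
\caption{The end of the schedule. The solid edges are used first, in some order and in some directions. At time 4, the shaded vertices know $M$ and each of the other two is blind.}
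\label{fig:end}
\end{figure}

\paragraph{The last two edges meet}
At most two vertices receive after time 4, so at least two know $M$ at time 4. If $e_5$ and $e_6$ were disjoint, the first four edges would form a 4-cycle. Any two vertices of this cycle are separated by a cut of two opposite edges, which is a perfect matching. This contradicts Lemma~\ref{lem:cut}(a). We may therefore label the vertices so that $\{e_5,e_6\}=\{12,14\}$.

\paragraph{Vertices 3 and 4 know $M$ at time 4}
Vertex 3 does, because all its edges have been used. Vertex 1 has used only the edge $13$, so it is blind by Lemma~\ref{lem:cut}(a) and must receive another symbol. Exchanging the labels 2 and 4 if necessary, assume that $14$ is directed $4\to1$. Then vertex 4 receives nothing after time 4, so it too knows $M$ at that time.

\paragraph{Vertex 2 is blind at time 4}
Divide the vertices into the three groups $\{1,3\}$, $\{4\}$, and $\{2\}$. The first two know $M$ at time 4. Up to that time each pair of groups has used exactly one edge, these edges being $34$, $23$, and $24$. Let $\tau\le4$ be the time of the last of these three transmissions. Let $B$ be the group that sends it, and let $B'$ be the group that neither sends nor receives it.

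No symbol enters $B$ or $B'$ from outside at times $\tau,\ldots,4$, so each has the same information at time 4 as at time $\tau-1$. At least one of them therefore knows $M$ at time $\tau-1$. By then only one edge between $B$ and $\bar B\supseteq B'$ has been used. Lemma~\ref{lem:cut}(a), applied to $B$ or to $\bar B$, shows that the other of the two groups is blind at time $\tau-1$, and hence at time 4. That group can only be $\{2\}$.

It follows that $12$ is directed $1\to2$. Since $Y_{14}$ is computed without $Y_{12}$, we may send $Y_{14}$ at time 5 and $Y_{12}$ at time 6 without changing any symbol. Vertex 1 then knows $M$ at time 5.

\subsection{The Last Receiver Learns Nothing}
Lemma~\ref{lem:cut}(b) now applies to four cuts.
\begin{center}
\begin{tabular}{ccc}
\toprule
Time & $B$ & $M$ is a function of\\
\midrule
4 & $\{1,3\}$ & $(Y_{23},Y_{34})$\\
4 & $\{4\}$ & $(Y_{24},Y_{34})$\\
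5 & $\{1\}$ & $(Y_{13},Y_{14})$\\
6 & $\{2\}$ & $(Y_{12},Y_{23},Y_{24})$\\
\bottomrule
\end{tabular}
\end{center}
Put $T=(Y_{23},Y_{24})$. It is part of the view of vertex 2 at time 4, so it is independent of $M$.

\paragraph{The symbols $Y_{23}$ and $Y_{24}$ determine each other}
Each single edge symbol is independent of $M$. By Lemma~\ref{lem:share} and the first two rows, $Y_{23}$ is a function of $(M,Y_{34})$, and $Y_{34}$ is a function of $(M,Y_{24})$. Since $M$ is independent of $T$,
\[
 H(Y_{23}\mid Y_{24})=H(Y_{23}\mid M,Y_{24})=0.
\]
Interchanging the two rows gives $H(Y_{24}\mid Y_{23})=0$.

\paragraph{The pair $(Y_{13},Y_{14})$ is independent of $T$}
By the previous step, $(Y_{13},T)$ is a function of $Y_{A_2}$, and $(Y_{14},T)$ is a function of $Y_{A_3}$. Each is therefore independent of $M$. Lemma~\ref{lem:share} and the third row show that $Y_{14}$ is independent of $(Y_{13},T)$, and that $Y_{13}$ is independent of $(Y_{14},T)$. Hence
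\[
 I(Y_{13},Y_{14};T)=I(Y_{13};T)+I(Y_{14};T\mid Y_{13})=0.
\]

\paragraph{Vertex 2 cannot decode}
At time 5, the view of $\{1\}$ determines $(M,Y_{12})$, and the view of $\{2,3,4\}$ determines $T$. These views are independent given $(Y_{13},Y_{14})$ by Lemma~\ref{lem:cut}. Data processing gives
\[
 I(M,Y_{12};T)\le I(Y_{13},Y_{14};T)=0.
\]
Together with secrecy on the edge $12$, this yields
\[
 I(M;Y_{12},T)=I(M;Y_{12})+I(M;T\mid Y_{12})=0.
\]
The last row of the table says that this quantity equals $\log q>0$. The contradiction proves (ii), and with it Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion}
The four-terminal separation follows from two elementary lemmas and an examination of the last two transmissions. Linearity plays no part in the impossibility, so over every finite field of odd characteristic, key relay on this network achieves something that no one-shot causal code does.

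The argument relies on a fixed schedule with one transmission per edge, and Lemma~\ref{lem:share} relies on the secret being as large as an edge symbol. It does not settle what can be achieved with smaller secrets, repeated use of edges, or adaptive schedules. In characteristic two the impossibility still holds, but we make no claim about key relay.

\end{document}
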